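# STATISTICAL LOWER BOUNDS WITH EXPONENTIALLY SMALL BIAS FOR NONDEGENERATE ANALYTIC STOCHASTIC PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The usual validation of a sample average approximation (SAA) rests on the fact that its expected optimal value is at most the true one. This fails when expectations enter complementarity constraints. We construct estimators that restore the inequality, at finite sample size, for all integrable data. Under moment conditions they converge to the optimal value of every feasible problem, without convexity or a constraint qualification. For analytic data with sub-Gaussian norm and a unique nondegenerate interior minimizer, our main estimator has exponentially small bias and the same first-order fluctuation as SAA. For analytic problems with interior minimizers, this condition is also necessary: if it fails, no estimator of any kind has locally uniform bias $O(N^{-2-\eta})$ with $\eta>0$. Nondegeneracy includes upper-level strict complementarity, but not lower-level strict complementarity.

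*Mathematics subject classification:* 90C15, 90C31, 90C33, 62G05.

*Key words:* Expectation constraints, Complementarity constraints, Statistical lower bound, Bias, Exponential convergence.

## 1. Introduction

This paper concerns the optimal value $v^*$ of the stochastic program

$$
\begin{array}{ll}
\min\limits_{x\in\mathcal X} & \mathbb E[f(x,\xi)]\\
\text{s.t.} & 0\le \mathbb E[F(x,\xi)]\perp \mathbb E[G(x,\xi)]\ge0,
\end{array}\tag{1.1}
$$

where $\mathcal X\subset\mathbb R^n$ is nonempty and compact, $F$ and $G$ take values in $\mathbb R^m$, and all functions are continuous in $x$. The sample average approximation (SAA) replaces the expectations by averages over $N$ independent copies of $\xi$. We denote its optimal value by $\hat v_N$.

The model is due to Birbil, Gürkan and Listes [2]. Meng and Xu [13] proved exponential convergence of SAA stationary points under lower-level strict complementarity and a nonsingularity condition, and asked whether weaker conditions suffice. Further exponential estimates under regularity assumptions appear in [10, 11].

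To validate their computations, Meng and Xu [13, Section 4.2] average independent SAA values and appeal to the inequality

$$\mathbb E[\hat v_N]\le v^* \tag{1.2}$$

for regularized and smoothed versions of (1.1). For a deterministic feasible set, (1.2) is the classical bound of Norkin, Pflug and Ruszczyński [15] and Mak, Morton and Wood [12]. Its attraction is that it holds for every $N$ and every integrable distribution. With expectations in the constraints it is false, even for very regular problems, and the violation need not vanish as $N\to\infty$ (Section 5). Where (1.2) does hold, its bias is typically of order $N^{-1}$ or larger, and replication does not reduce it.

Several partial remedies are known. Lagrangian relaxation [20] restores the inequality but leaves any duality gap. The confidence bounds of [6] require convexity and known tail constants, and those of [9] are asymptotic. Sample splitting repairs a related failure in risk-averse programs [1]. The jackknife [16] reduces the bias without guaranteeing its sign. Randomized multilevel estimators [3] remove the bias under regularity assumptions, using a sample of unbounded random size.

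We ask how tight an estimator can be if it must satisfy the analogue of (1.2) for all distributions. We prove three results.

1. A relaxed SAA value, corrected by a product of block deviations, is a lower bound in expectation for all integrable data. For sub-Gaussian Lipschitz data it converges on every feasible problem. Under Gaussian shifts of the data, no such bound does better, up to a logarithmic change of scale (Theorem 2.1 and Proposition 2.1).

2. For data in a fixed Hilbert space of continuous functions, there is one estimator that is a lower bound under a first moment and is consistent on every feasible problem under a second moment. Its bias is $O(e^{-\beta N})$ if the data are sub-Gaussian and the value function is analytic at their mean. It is told neither the tail constants nor whether analyticity holds (Theorem 3.1). To our knowledge this is new even for deterministic feasible sets.

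3. For analytic data and interior minimizers, locally uniform exponential bias is attainable exactly when the minimizer is unique and nondegenerate. Otherwise even $O(N^{-2-\eta})$ is unattainable (Theorem 4.1). This settles the counterpart, for the bias of the optimal value, of the question of Meng and Xu.

Some ingredients are classical. The correspondence between polynomials and unbiased estimators goes back to Halmos [7], and Taylor expansions evaluated on independent observations are a known way to reduce bias [21]. Nacu and Peres [14] related analyticity, one-sided polynomial approximation and exponentially fast simulation for functions of a coin's bias. The difficulty here is that the expansion point may be wrong, the series may diverge at the true mean, and the value function may be discontinuous there. Lemma 3.1 keeps the sign of the bias in all these cases, and Lemma 3.2 controls the cost of doing so. Our results are statistical: the estimators use global information about deterministic problems, and we make no claim about computational complexity.

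Section 2 contains the notation and the first bound. Section 3 proves exponential convergence, Section 4 characterizes it, and Section 5 gives examples.

## 2. Preliminaries

Put $c=(F,G)$ and $K=\{(y,z)\in\mathbb R^{2m}:0\le y\perp z\ge0\}$. Sections 2 and 3 use only that $K$ is nonempty and closed. They therefore cover equality and inequality constraints, the regularized and smoothed problems of [13], and the case $K=\mathbb R^{2m}$.

For continuous deterministic data $h=(f_h,c_h)$, let $\|h\|_\infty=\max_{x\in\mathcal X}\max\{|f_h(x)|,|c_h(x)|\}$. For $t\ge0$ define

$$
v_t(h)=\min\{f_h(x)-t:\ x\in\mathcal X,\ \operatorname{dist}(c_h(x),K)\le t\},\qquad v=v_0,
$$

with $\min\emptyset=+\infty$. By compactness, $v_t$ is lower semicontinuous and $v_t(h)\uparrow v(h)$ as $t\downarrow0$. Directly from the definition,

$$
v_t(h)\ge-\|h\|_\infty-t,\qquad v_{t+t'}(h')\le v_t(h)\quad\text{if }\|h-h'\|_\infty\le t'. \tag{2.1}
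$$

Also, $|v(h)|\le\|h\|_\infty$ whenever $h$ is feasible, that is, whenever $v(h)<\infty$.

We regard $Z=(f(\cdot,\xi),c(\cdot,\xi))$ as a random function with mean $\theta=\mathbb EZ$, so that $v^*=v(\theta)$. An *estimator* is a real Borel function of $N$ independent copies of $Z$. For a feasible problem, put

$$\omega(t)=v^*-v_t(\theta).$$

Then $\omega(t)\ge t$, and $\omega(t)\to0$ as $t\downarrow0$ without any constraint qualification.

Fix $\epsilon\in(0,1]$ and an integer $J\ge1$. Let $a=\bar Z_0,\bar Z_1,\dots,\bar Z_J$ be the means of $J+1$ disjoint blocks of the sample, all of the same size. With $u=\min\{v_\epsilon(a),\|a\|_\infty\}$, define

$$
L=\begin{cases}
u-(2\|a\|_\infty+\epsilon)\displaystyle\prod_{i=1}^J\frac{\|\bar Z_i-a\|_\infty}{\epsilon},&\|a\|_\infty\le N,\\[2mm]
-\|\bar Z_1\|_\infty,&\|a\|_\infty>N.
\end{cases}\tag{2.2}
$$

**Theorem 2.1.** *Suppose that $\mathbb E\|Z\|_\infty<\infty$.*

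*(i) $L$ is integrable and $\mathbb E[L\mid a]\le v^*$.*

*(ii) Suppose also that the problem is feasible and $N\ge\|\theta\|_\infty+1$. Let $p\ge1$, and let $\Delta$ be the $L^{p(J+1)}$ norm of $\|a-\theta\|_\infty$. Then*

$$
(\mathbb E|L-v^*|^p)^{1/p}\le\omega(2\epsilon)+4(\|\theta\|_\infty+\Delta+1)(2\Delta/\epsilon)^J. \tag{2.3}
$$

*Proof.* (i) Integrability follows from the independence of the blocks and the truncation of $a$. In the second case of (2.2), Jensen's inequality gives $\mathbb E[L\mid a]\le-\|\theta\|_\infty\le v^*$.

In the first case put $t=\|\theta-a\|_\infty/\epsilon$. Independence and Jensen's inequality give

$$\mathbb E[L\mid a]\le u-(2\|a\|_\infty+\epsilon)t^J.$$

If $t\le1$, then $u\le v^*$ by (2.1). If $t>1$, the right side is at most $-\|a\|_\infty-\epsilon t\le-\|\theta\|_\infty\le v^*$.

(ii) Let $U_i=\|\bar Z_i-\theta\|_\infty$. If $U_0\le\epsilon$, the first case of (2.2) applies. Moreover $v_{2\epsilon}(\theta)\le u\le v^*$, by (2.1) and because $v_{2\epsilon}(\theta)\le v^*-2\epsilon\le\|a\|_\infty$. If $U_0>\epsilon$, we use $|u|\le\|a\|_\infty+1$ and $(U_0/\epsilon)^J>1$. In all cases,

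$$
|L-v^*|\le\omega(2\epsilon)+(2\|\theta\|_\infty+U_0+U_1+1)\Big(\frac{U_0}\epsilon\Big)^J+(2\|\theta\|_\infty+2U_0+1)\prod_{i=1}^J\frac{U_0+U_i}\epsilon .
$$

Hölder's inequality with $J+1$ factors yields (2.3). $\square$

Suppose that $\|Z\|_\infty$ and the Lipschitz modulus of $Z$ are sub-Gaussian. For blocks of size $b$ and $p=2$, the tail form of Dudley's inequality [19, Section 8.1] gives $\Delta\le C\sqrt{(J+1)/b}$. Take $J=\lceil\log N\rceil$, $b=\lfloor N/(J+1)\rfloor$ and $\epsilon=N^{-1/2}\log^2N$. The last term in (2.3) is then $o(1/N)$. Hence, for every feasible problem and all large $N$,

$$
(\mathbb E|L-v^*|^2)^{1/2}\le2\,\omega(2N^{-1/2}\log^2N). \tag{2.4}
$$

The Chapman–Robbins change of measure shows that the modulus $\omega$ cannot be avoided, even at a single problem.

**Proposition 2.1.** *Let the problem be feasible, and let $Z=Z'+\zeta$, where $Z'$ is integrable and $\zeta$ is an independent standard normal vector in $\mathbb R^{1+2m}$, viewed as a constant function. If an estimator $S_N$ satisfies $\mathbb ES_N\le v(\mathbb EZ)$ for all integrable laws, then under the present law*

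$$(\mathbb E|S_N-v^*|^2)^{1/2}\ge e^{-1}\omega(N^{-1/2}).$$

*Proof.* Let $t=N^{-1/2}$, and let $x$ attain $v_t(\theta)$. Choose $y_c$ with $|y_c|\le t$ and $c_\theta(x)+y_c\in K$, and put $y=(-t,y_c)$. Then $v(\theta+y)\le v_t(\theta)$. If the mean of $\zeta$ is shifted to $y$, the expectation of $v^*-S_N$ is therefore at least $\omega(t)$. The likelihood ratio of this shift, for $N$ observations, has second moment $e^{N|y|^2}\le e^2$. The Cauchy–Schwarz inequality completes the proof. $\square$

## 3. Exponential Convergence of the Statistical Lower Bound

From now on $Z$ takes values in a fixed separable Hilbert space $\mathcal H$ of continuous data, whose norm satisfies $\|h\|_\infty\le\|h\|$. Polynomials of bounded degree with random coefficients are the simplest example.

Let $\mathcal A$ be the set of points $a\in\mathcal H$ near which $v$ is finite and analytic. This means that there are bounded symmetric $j$-linear forms $A_j=A_j(a)$ and a number $r\in(0,1]$ such that

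$$
v(a+d)=\sum_{j\ge0}A_j[d,\dots,d]\quad(\|d\|<r),\qquad\|A_j\|\le r^{-j}\quad(j\ge1). \tag{3.1}
$$

We call such an $r$ *admissible* at $a$.

Re-expanding the series at $a'$, where $\|a'-a\|<r$, shows that $a'\in\mathcal A$ and

$$\|A_j(a')\|\le r\,(r-\|a'-a\|)^{-j-1}\qquad(j\ge1).$$

In particular, $r/4$ is admissible throughout the open ball of radius $r/2$ about $a$. Cover $\mathcal A$ by countably many such balls, and assign to each point the admissible radius supplied by the first ball containing it. This gives a Borel function $r(a)$ on $\mathcal A$ that is admissible and locally bounded away from zero. We fix any function with these properties and put

$$s=s(a)=r(a)/2,\qquad\kappa=2\|a\|+2.$$

None of these objects depends on the law of $Z$.

The first lemma turns the local expansion (3.1) into a bound that holds wherever the true mean lies.

**Lemma 3.1.** *Let $a\in\mathcal A$ and $\theta\in\mathcal H$. Let $D_1,\dots,D_l$ be independent integrable random elements of $\mathcal H$ with mean $d=\theta-a$, and let $\nu\in\{1,\dots,l\}$ be a stopping time for this sequence. Put*

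$$
S=\sum_{j=0}^{\nu-1}A_j[D_1,\dots,D_j]-\kappa\prod_{i=1}^{\nu}\frac{\|D_i\|}s. \tag{3.2}
$$

*Then $\mathbb ES\le v(\theta)$. If $\|d\|\le s$, then also*

$$v(\theta)-\mathbb ES\le2\kappa\,\mathbb E\prod_{i=1}^\nu\frac{\|D_i\|}s.$$

*Proof.* We construct $j$-linear forms $R_j$, not necessarily symmetric, such that $R_0\le v(\theta)$ and

$$
R_j[w_1,\dots,w_j]=A_j[w_1,\dots,w_j]+R_{j+1}[w_1,\dots,w_j,d]\quad(j\ge0), \tag{3.3}
$$

$$
s^j\|R_j\|\le\kappa\quad(j\ge1). \tag{3.4}
$$

If $\|d\|\le s$, let

$$R_j[w_1,\dots,w_j]=\sum_{i\ge j}A_i[w_1,\dots,w_j,d,\dots,d].$$

Then $R_0=v(\theta)$, (3.3) holds, and $\|R_j\|\le2r^{-j}$ for $j\ge1$.

If $\|d\|>s$, let $R_0=-\|a\|-\|d\|$, which is at most $v(\theta)$ by (2.1). Define recursively

$$
R_{j+1}[w_1,\dots,w_{j+1}]=(R_j-A_j)[w_1,\dots,w_j]\,\frac{\langle d,w_{j+1}\rangle}{\|d\|^2}.
$$

Again (3.3) holds. Since $|A_0|\le\|a\|$, we have $s\|R_1\|\le2\|a\|+s$. For $j\ge1$, we have $s^{j+1}\|R_{j+1}\|\le s^j\|R_j\|+2^{-j}$. Summing gives (3.4).

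In both cases (3.3) shows that

$$M_j=\sum_{i<j}A_i[D_1,\dots,D_i]+R_j[D_1,\dots,D_j]$$

is a martingale with $M_0=R_0$. Optional stopping gives $\mathbb EM_\nu=R_0$. By (3.4),

$$0\le M_\nu-S\le2\kappa\prod_{i\le\nu}\frac{\|D_i\|}s.$$

Both assertions follow. $\square$

We shall use a number of factors proportional to $N$. A misleading pilot sample could then cause an exponentially large loss. The next lemma shows that a preliminary test, combined with a stopping rule, prevents this.

**Lemma 3.2.** *Let $X_1,\dots,X_J,X_1',\dots,X_J'$ be i.i.d. nonnegative random variables with finite mean $\mu$. Put*

$$
\Pi_j=\prod_{i\le j}X_i,\qquad\mathcal E=\Big\{\sum_iX_i'\le J/4\Big\},\qquad p=\operatorname{Prob}\Big\{\sum_iX_i'\le J/2\Big\}.
$$

*Let $\tau$ be the first $j$ with $X_1+\dots+X_j>J/4$, or $J$ if there is none. Let $\Gamma=\sum_{j=0}^\tau\Pi_j$.*

*(i) $\mathbb E[1_{\mathcal E}\Gamma]\le p(1+2\mu)$.*

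*(ii) If $\mathbb E[X_1e^{tX_1}]\le\Lambda$ for some $t>0$, then $\mathbb E[1_{\mathcal E}\Pi_\tau]\le Ce^{-\beta J}$, where $C,\beta>0$ depend only on $t$ and $\Lambda$.*

*Proof.* Let $0\le j<J$. On $\mathcal E\cap\{\tau>j\}$, the $J+j$ variables $X_1',\dots,X_J',X_1,\dots,X_j$ have sum at most $J/2$. The event that their sum is at most $J/2$ is symmetric in these variables and has probability at most $p$.

When integrating over that event, we may therefore replace $\Pi_j$ by the average of the products over all $j$-element subsets of the variables. By Maclaurin's inequality [8], this average is at most the $j$-th power of their arithmetic mean, hence at most $2^{-j}$. Since $X_{j+1}$ is independent of these variables,

$$
\mathbb E[1_{\mathcal E}1_{\{\tau\ge j+1\}}\Pi_{j+1}]\le2^{-j}p\mu. \tag{3.5}
$$

Summing over $j$, and adding $\operatorname{Prob}(\mathcal E)\le p$, proves (i).

For (ii), we may assume $\Lambda\ge2$. Put $\alpha=\min\{1/2,\,t/(8\log\Lambda)\}$ and $j_0=\lfloor\alpha J\rfloor<J$. If $\tau=j\le j_0$, then $X_1+\dots+X_j>J/4$, so

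$$\mathbb E[1_{\{\tau=j\}}\Pi_j]\le\Lambda^je^{-tJ/4}.$$

For $j>j_0$ we use (3.5) and $\mu\le\Lambda$. Altogether,

$$\mathbb E[1_{\mathcal E}\Pi_\tau]\le2e^{-tJ/8}+4\Lambda\,2^{-\alpha J}.\qquad\square$$

We now define the estimator. Let $N\ge15$ and $q=\lfloor N/5\rfloor$. Take five disjoint parts of the sample, each of size $q$. Let $a=\bar Z_0$, $\bar Z_1$ and $\bar Z_2$ be the means of the first three parts, and put $D_i=\bar Z_i-a$ for $i=1,2$.

**Step 1.** Call $a$ *eligible* if $a\in\mathcal A$, $\|a\|\le\log N$ and $s(a)\ge1/\log N$. If it is not eligible, set $\hat b=\infty$ and go to Step 4.

**Step 2.** For each integer $1\le b\le\log N$, form $J_b=\lfloor q/b\rfloor$ disjoint blocks of size $b$ from the fourth part. Let $X_i'$ be the squared distance of the $i$-th block mean from $a$, divided by $s^2$. Let $\hat b$ be the least $b$ for which $\sum_iX_i'\le J_b/4$. If there is none, set $\hat b=\infty$.

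**Step 3.** For $1\le b\le\log N$, divide the fifth part in the same way. Let $D_{2+i}$ be its $i$-th block mean minus $a$, and put $X_i=\|D_{2+i}\|^2/s^2$. With $\tau$ as in Lemma 3.2, let $S^{(b)}$ be given by (3.2) with $\nu=\tau+2$.

**Step 4.** If $\hat b<\infty$, set $T^\circ=S^{(\hat b)}$. Otherwise set $T^\circ=L$, where $L$ is (2.2) with $J=1$ and $\epsilon=N^{-1/4}$.

Finally, $T_N$ is the average of $T^\circ$ over the five cyclic rotations of the parts.

To state uniform estimates, let $\mathcal P(\theta_0,\delta,R)$ be the set of laws on $\mathcal H$ satisfying

$$\|\mathbb EZ-\theta_0\|\le\delta,\qquad\mathbb E\exp(\|Z\|^2/R^2)\le2.$$

We write $\hat Z_N$ for the mean of the first $N$ observations.

**Theorem 3.1.** *The estimator $T_N$, $N\ge15$, has the following properties.*

*(i) If $\mathbb E\|Z\|<\infty$, then $T_N$ is integrable and $\mathbb ET_N\le v^*$.*

*(ii) If $\mathbb E\|Z\|^2<\infty$ and the problem is feasible, then $\mathbb E|T_N-v^*|\to0$.*

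*(iii) For every $\theta_0\in\mathcal A$ and $R>0$, there are $\delta,C,\beta>0$ such that every law in $\mathcal P(\theta_0,\delta,R)$ satisfies*

$$0\le v^*-\mathbb ET_N\le Ce^{-\beta N}, \tag{3.6}$$

$$\mathbb E\big(T_N-v^*-v'(\theta)[\hat Z_N-\theta]\big)^2\le CN^{-2}. \tag{3.7}$$

*Proof.* The five rotations have the same law, so we study $T^\circ$.

Condition on the first and fourth parts. This fixes $a$ and $\hat b$, and leaves the $D_i$ independent with mean $\theta-a$. By Lemma 3.1 or Theorem 2.1(i), the conditional mean of $T^\circ$ is at most $v^*$. For eligible $a$, both $\|a\|$ and $1/s$ are at most $\log N$. Hence $|S^{(b)}|$ is dominated by a finite sum of products of independent integrable variables. This proves (i).

*General estimates.* Assume now that the problem is feasible and $\sigma^2=\mathbb E\|Z-\theta\|^2<\infty$. Given an eligible $a$, let $\mathcal E_b$, $p_b(a)$ and $\Gamma_b$ be the objects of Lemma 3.2 for block size $b$. Put $p_b(a)=0$ for ineligible $a$, and let $Y_i=\|D_i\|^2/s^2$ for $i=1,2$. Since $\|A_j\|\le(2s)^{-j}$ and $\Pi_j\le\Gamma_b$ for $j\le\tau$,

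$$
|S^{(b)}-v(a)-v'(a)[D_1]|\le2\kappa\,(Y_1Y_2\Gamma_b)^{1/2}. \tag{3.8}
$$

Given $a$, the variables $Y_1$, $Y_2$, $\Gamma_b$ and the fourth part are independent. For eligible $a$, the conditional means of $Y_1,Y_2,X_1$ are $O(\log^4N)$, and $\kappa=O(\log N)$. Since $\{\hat b=b\}\subset\mathcal E_b$, Lemma 3.2(i) gives

$$
\mathbb E[1_{\{\hat b<\infty\}}(T^\circ-v^*)^2\mid a]\le C\log^{14}N\sum_{b\le\log N}p_b(a)\le C\log^{15}N. \tag{3.9}
$$

From (2.2), and from (2.3) with $p=J=1$ and $\Delta\le\sigma/\sqrt q$, we also have

$$
\mathbb E[(L-v^*)^2\mid a]\le CN^5,\qquad\mathbb E|L-v^*|\to0. \tag{3.10}
$$

The constants $C$ here depend only on an upper bound for $\mathbb E\|Z\|^2$.

*The case $\theta\notin\mathcal A$.* For eligible $a$, the open ball of radius $2s$ about $a$ lies in $\mathcal A$, so $\|\theta-a\|\ge2s$. If $\sum_iX_i'\le J_b/2$, then the mean of the $bJ_b\ge q/2$ test observations lies within $s$ of $a$. Its distance from $\theta$ is then at least $s\ge1/\log N$. Chebyshev's inequality gives

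$$p_b(a)\le2\sigma^2\log^2N/q.$$

Thus (3.9) and (3.10) prove (ii) in this case.

*Estimates near a point of $\mathcal A$.* Let $\theta_0\in\mathcal A$. Choose $s_0>0$ and $0<\delta\le s_0/4$ such that the closed ball of radius $2\delta$ about $\theta_0$ lies in $\mathcal A$ and $s(\cdot)\ge s_0$ on it. By (3.1), $v'$ and $v''$ are bounded on this ball.

Assume that $\|\theta-\theta_0\|\le\delta$ and $\mathbb E\|Z\|^2\le R^2$. This holds throughout $\mathcal P(\theta_0,\delta,R)$, and the constants below are uniform over the laws considered. Fix an integer $b_0\ge16R^2/s_0^2$. By (3.9) and (3.10), we may assume that $N$ is so large that $b_0\le\log N$ and every point of the ball is eligible.

On the event $\mathcal G=\{\|a-\theta\|\le\delta\}$,

$$\mathbb E[X_1\mid a]=\frac{\|a-\theta\|^2+\sigma^2/b}{s^2}.$$

This is bounded for all $b$, and is at most $1/8$ for $b\ge b_0$. Consequently

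$$\mathbb E[\Gamma_b\mid a]\le2\qquad\text{on }\mathcal G,\text{ for } b\ge b_0. \tag{3.11}$$

Using Lemma 3.2(i) for $b<b_0$, and (3.11) for the remaining disjoint events $\{\hat b=b\}$, we get $\sum_b\mathbb E[1_{\{\hat b=b\}}\Gamma_b\mid a]\le C$ on $\mathcal G$.

Taylor's formula gives, on $\mathcal G$,

$$
\big|v(a)+v'(a)[D_1]-v^*-v'(\theta)[\bar Z_1-\theta]\big|\le C\|a-\theta\|\big(\|a-\theta\|+\|\bar Z_1-\theta\|\big).
$$

Put $\varrho=\|a-\theta\|^2+\sigma^2/q$, so that $\mathbb E[Y_i\mid a]\le C\varrho$. Combining these estimates with (3.8), we obtain

$$
\mathbb E\big[1_{\{\hat b<\infty\}}\big(T^\circ-v^*-v'(\theta)[\bar Z_1-\theta]\big)^2\,\big|\,a\big]\le C\varrho^2\qquad\text{on }\mathcal G. \tag{3.12}
$$

Now $\varrho$ is bounded on $\mathcal G$, while $\mathbb E\varrho$ and $\operatorname{Prob}(\mathcal G^c)$ are $O(1/N)$. Taking $\theta_0=\theta$, we see that (3.9), (3.10) and (3.12) prove (ii) for $\theta\in\mathcal A$.

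*Exponential estimates.* Let the law belong to $\mathcal P(\theta_0,\delta,R)$. By Jensen's inequality, every block mean $\bar Z$ satisfies $\mathbb E\exp(\|\bar Z\|^2/R^2)\le2$. On $\mathcal G$ we have $X_1\le2(\|\bar Z\|^2+\|a\|^2)/s_0^2$. Hence there are $t,\Lambda>0$ such that

$$\mathbb E[X_1e^{tX_1}\mid a]\le\Lambda\qquad\text{on }\mathcal G,\text{ for all }b.$$

We use Bernstein's inequality in Hilbert space [17]: the mean of $l$ i.i.d. centred variables $U_i$ with $\mathbb E\|U_1\|^j\le j!\,\gamma^j/2$ for all $j\ge2$ has norm exceeding $z$ with probability at most $2\exp(-lz^2/(2\gamma^2+2\gamma z))$. Apply it to $a-\theta$. Then apply it, conditionally on $a$, to the test with block size $b_0$, whose summands have mean at most $1/8$ on $\mathcal G$. It follows that

$$\mathcal B=\mathcal G^c\cup\{\hat b>b_0\}$$

has probability at most $Ce^{-\beta N}$.

On $\mathcal G^c$, (3.9) and (3.10) bound $\mathbb E[(T^\circ-v^*)^2\mid a]$ by $CN^5$. On $\mathcal G\cap\{\hat b>b_0\}$, the same bound holds conditionally on $(a,\hat b)$, by (3.8), (3.10) and (3.11). After decreasing $\beta$,

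$$\mathbb E[1_{\mathcal B}(T^\circ-v^*)^2]\le Ce^{-\beta N}. \tag{3.13}$$

On $\mathcal G$ we have $\|\theta-a\|\le s$. For each $b\le b_0$, the second part of Lemma 3.1, the Cauchy–Schwarz inequality and Lemma 3.2(ii) give

$$
0\le\mathbb E[1_{\{\hat b=b\}}(v^*-T^\circ)\mid a]\le2\kappa\,\mathbb E[1_{\mathcal E_b}(Y_1Y_2\Pi_\tau)^{1/2}\mid a]\le Ce^{-\beta J_b}.
$$

Since $J_b\ge\lfloor q/b_0\rfloor$, summing over $b\le b_0$ and using (3.13) proves (3.6).

Fourth moments are uniformly bounded, so $\mathbb E\varrho^2=O(N^{-2})$. Also, $\bar Z_1$ is independent of $\mathcal B$. Hence (3.12) and (3.13) give

$$\mathbb E\big(T^\circ-v^*-v'(\theta)[\bar Z_1-\theta]\big)^2=O(N^{-2}).$$

Averaging over the rotations replaces $\bar Z_1$ by $\hat Z_{5q}$. Since $\mathbb E\|\hat Z_{5q}-\hat Z_N\|^2=\sigma^2(1/(5q)-1/N)=O(N^{-2})$, we obtain (3.7). $\square$

By differentiability, $\hat v_N=v(\hat Z_N)$ has the same linear term as in (3.7). Thus the guaranteed sign and the exponentially small bias cost nothing in first-order variance. Under (iii), the average of $M$ independent copies of $T_N$ has mean square error $O(e^{-2\beta N}+(MN)^{-1})$. Accuracy $\gamma$ can therefore be reached with replications of size $N=O(\log(1/\gamma))$. A bias of order $1/N$ forces $N$ to be at least of order $1/\gamma$.

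The hypothesis $\theta_0\in\mathcal A$ is generic for polynomial data. If $\mathcal H$ is a finite-dimensional space of polynomials and $\mathcal X$ and $K$ are semialgebraic, then $v$ is semialgebraic. It is therefore analytic on its domain outside a set of positive codimension [4], and (iii) applies at almost every feasible $\theta_0$.

## 4. A Necessary and Sufficient Condition for Exponential Convergence

We return to the complementarity set $K$ and identify $\mathcal A$ in terms of the optimization problem.

**Assumption 4.1.** *The elements of $\mathcal H$ are holomorphic on a fixed bounded open set $U\subset\mathbb C^n$ containing $\mathcal X$, are real at real points, and satisfy $\sup_U|h|\le C\|h\|$ for a fixed $C$. The space $\mathcal H$ contains all real affine maps.*

Examples are the polynomials of degree at most a fixed positive integer, and the real Bergman space of a complex ball containing the closure of $U$.

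Write $\theta_0=(\bar f,\bar c)$. Call the indices $i$ and $m+i$ *partners*. At a feasible point $x^*$, let $I=\{l:\bar c_l(x^*)=0\}$. An index is *biactive* if it and its partner both lie in $I$. MPEC-LICQ means that the matrix $B$ with columns $\nabla\bar c_l(x^*)$, $l\in I$, has full column rank.

We use the following standard fact [18]. If a local minimizer $x^*\in\operatorname{int}\mathcal X$ satisfies MPEC-LICQ, then it is *strongly stationary*: there is a unique $\lambda^*\in\mathbb R^I$ with $\nabla\bar f(x^*)=B\lambda^*$, and $\lambda_l^*\ge0$ for every biactive $l$. Put

$$
H=\nabla^2\bar f(x^*)-\sum_{l\in I}\lambda_l^*\nabla^2\bar c_l(x^*),\qquad W=\begin{pmatrix}H&-B\\B^T&0\end{pmatrix}.
$$

We call $\theta_0$ *nondegenerate* if it has a unique global minimizer, MPEC-LICQ holds there, $W$ is nonsingular, and $\lambda_l^*>0$ for every biactive $l$. The last requirement is upper-level strict complementarity. The matrix $W$ is the one used in [13], where biactive indices are excluded altogether.

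**Theorem 4.1.** *Let Assumption 4.1 hold. Suppose that $\theta_0\in\mathcal H$ is feasible and that its global minimizers lie in $\operatorname{int}\mathcal X$. The following are equivalent.*

*(a) $\theta_0$ is nondegenerate.*

*(b) $\theta_0\in\mathcal A$.*

*(c) For every $R>0$ there are $\delta,C,\beta>0$ such that $0\le v^*-\mathbb ET_N\le Ce^{-\beta N}$ throughout $\mathcal P(\theta_0,\delta,R)$, for all $N\ge15$.*

*(d) For every $R>0$ there are $\delta,C,\eta>0$ and estimators $S_N$ such that $|\mathbb ES_N-v^*|\le CN^{-2-\eta}$ throughout $\mathcal P(\theta_0,\delta,R)$, for all large $N$.*

The estimators in (d) may be tailored to $\theta_0$ and $R$, and need not be lower bounds.

*Proof.* Theorem 3.1 gives (b) $\Rightarrow$ (c), and (c) $\Rightarrow$ (d) is immediate.

(a) $\Rightarrow$ (b). Consider the system

$$
\nabla f_h(x)=\sum_{l\in I}\lambda_l\nabla c_{h,l}(x),\qquad c_{h,l}(x)=0\quad(l\in I). \tag{4.1}
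$$

It is holomorphic in $(x,\lambda,h)$, with $h$ in the complexification of $\mathcal H$. Its Jacobian in $(x,\lambda)$ at $(x^*,\lambda^*,\theta_0)$ is $W$. The holomorphic implicit function theorem gives a locally unique solution $(x(h),\lambda(h))$, which is holomorphic in $h$ and real for real $h$. For real $h$ near $\theta_0$, the point $x(h)$ is feasible, because the constraints outside $I$ remain positive.

Let $h_k\to\theta_0$, and let $x_k$ be a global minimizer for $h_k$. Since $f_{h_k}(x_k)\le f_{h_k}(x(h_k))\to v(\theta_0)$, compactness and uniqueness give $x_k\to x^*$. For large $k$, the active set at $x_k$ is contained in $I$ and MPEC-LICQ holds. The multipliers $\lambda^k$, extended by zero to $I$, converge to $\lambda^*$.

If $l$ is biactive at $x^*$, then $\lambda_l^k>0$ for large $k$, so $l$ is active at $x_k$. If $l\in I$ is not biactive, its partner remains positive, so again $l$ is active at $x_k$. Thus $(x_k,\lambda^k)$ solves (4.1), and $x_k=x(h_k)$ for large $k$.

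It follows that $v(h)=f_h(x(h))$ near $\theta_0$. The right side is holomorphic, so Cauchy's estimates and polarization give (3.1).

(d) $\Rightarrow$ (a). Put $k=n+2m$. For $w=(p,y)\in\mathbb R^n\times\mathbb R^{2m}$, let $\phi_w\in\mathcal H$ be the map $x\mapsto(-p^Tx,y)$, and define

$$V(w)=v(\theta_0+\phi_w)=\min\{\bar f(x)-p^Tx:\ x\in\mathcal X,\ \bar c(x)+y\in K\}.$$

We first show that $V$ is $C^2$ near $0$. Let $\zeta$ take the values $\pm e_i\in\mathbb R^k$ with probabilities $1/(2k)\pm w_i/2$, and put $Z=\theta_0+\phi_\zeta$. Its mean is $\theta_0+\phi_w$. For sufficiently large $R$, these laws lie in $\mathcal P(\theta_0,\delta,R)$ for all $w$ in a small cube $Q$ centred at $0$.

The function $\pi_N(w)=\mathbb E_wS_N$ is a polynomial of degree at most $N$. By (d), $V$ is finite on $Q$ and

$$\sup_Q|\pi_{2N}-\pi_N|\le2CN^{-2-\eta}.$$

Bernstein's polynomial inequality [5] states that $|\pi'(t)|\le\deg\pi\,(1-t^2)^{-1/2}\sup_{[-1,1]}|\pi|$ for $|t|<1$. Applying it twice on nested cubes, we see that $\pi_{2N}-\pi_N$ has $C^2$ norm $O(N^{-\eta})$ on $\frac12Q$. These bounds are summable along the powers of two. Hence $V$ is $C^2$ near $0$.

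*Uniqueness.* If $x$ is a minimizer for $(p,y)$, then $V(p',y)\le V(p,y)-(p'-p)^Tx$ for all $p'$. Therefore $x=-\nabla_pV(p,y)$. The minimizer $x(w)$ is thus unique and is a $C^1$ function of $w$. Put $x^*=x(0)$, and define $I$ and $B$ at $x^*$. The matrix $\Sigma=\partial_px(0)=-\nabla^2_{pp}V(0)$ is symmetric.

*MPEC-LICQ.* For $l\in I$, the function $\bar c_l(x(w))+y_l$ is nonnegative and vanishes at $w=0$. Its derivative at $0$ therefore vanishes:

$$\nabla\bar c_l(x^*)^T\partial_yx(0)=-e_l^T,\qquad\nabla\bar c_l(x^*)^T\Sigma=0.$$

The first identity shows that $B$ has full column rank. The second, with the symmetry of $\Sigma$, gives

$$B^T\Sigma=0,\qquad\Sigma B=0. \tag{4.2}$$

*Nonsingularity of $W$.* For small $w$, the point $x(w)$ is interior, its active set lies in $I$, and MPEC-LICQ holds. It is therefore strongly stationary. Its multipliers, extended by zero to $I$, satisfy

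$$\nabla\bar f(x(w))-p=\sum_{l\in I}\lambda_l(w)\nabla\bar c_l(x(w)).$$

The gradients on the right are linearly independent, so $\lambda(w)$ is $C^1$. Differentiating with respect to $p$ gives

$$H\Sigma-\mathrm{Id}=B\,\partial_p\lambda(0). \tag{4.3}$$

Suppose that $Hz=B\mu$ and $B^Tz=0$. Then $z^TH\Sigma=\mu^TB^T\Sigma=0$. Multiplying (4.3) on the left by $z^T$ gives $z=0$, and hence $\mu=0$. Thus $W$ is nonsingular.

*Upper-level strict complementarity.* Multiplying (4.3) on the right by $B$, and using (4.2) and the rank of $B$, gives $\partial_p\lambda(0)B=-\mathrm{Id}$. Let $l,l'$ be biactive partners. Along $y=0$, $p=tB(e_l+e_{l'})$, we obtain

$$\lambda_l=\lambda_l^*-t+o(t),\qquad\lambda_{l'}=\lambda_{l'}^*-t+o(t).$$

Both multipliers are nonzero for all sufficiently small $t>0$, so both constraints are active. Strong stationarity then makes both multipliers nonnegative. This forces $\lambda_l^*>0$ and $\lambda_{l'}^*>0$. $\square$

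In particular, under the hypotheses of Theorem 4.1 the best locally uniform bias has no intermediate regime. As soon as some estimator attains $O(N^{-2-\eta})$, the lower bound $T_N$ attains an exponential rate.

## 5. Examples

**Example 5.1.** *The SAA value can be biased upwards on a nondegenerate problem.* Let $\xi$ be uniform on $\{1,2\}$, and consider

$$\min_{x\in[0,3]}x^2\quad\text{s.t.}\quad0\le x\perp\mathbb E[x-\xi]\ge0.$$

The SAA solution is the sample mean $\bar\xi$, so $\mathbb E\hat v_N=v^*+1/(4N)$. Relaxing complementarity to $x(x-\bar\xi)\le\epsilon$ changes neither optimal value. For small $\epsilon$, the smoothed problem of [13] has value $(\bar\xi+\sqrt{\bar\xi^2+\epsilon^2})^2/4$, which is strictly convex in $\bar\xi$. Thus (1.2) fails for both schemes and every $N$.

**Example 5.2.** *The failure can persist, and tight upper bounds need not exist.* Let $\xi=\pm1$ with probabilities $(1\pm w)/2$, and consider

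$$\min_{x\in[0,1]}-x\quad\text{s.t.}\quad0\le x\perp\mathbb E[\xi x]\ge0.$$

Then $v^*=-1$ for $w=0$, and $v^*=0$ otherwise. At $w=0$ we have $\hat v_N=0$ for every odd $N$, whereas $\omega(t)=t$ and (2.4) gives root mean square error $O(N^{-1/2}\log^2N)$ for $L$. On the other hand, if $\mathbb E_wS_N\ge v^*$ for all $w$, continuity in $w$ gives $\mathbb E_0S_N\ge0$. Hence Theorem 3.1(i)–(ii) has no counterpart for upper bounds.

**Example 5.3.** *The exponential order cannot be improved in general.* Let $\xi\in\{1,2\}$ have mean $w$, and consider the nondegenerate problem

$$\min_{x\in[0,2]}x\quad\text{s.t.}\quad0\le x\perp\mathbb E[\xi x-1]\ge0.$$

Here $v^*=1/w$. For any estimator, $1-w\,\mathbb E_wS_N$ is a polynomial of degree at most $N+1$ that equals $1$ at $w=0$. By the extremal growth property of Chebyshev polynomials [5], its maximum modulus on any fixed subinterval of $[1,2]$ is at least $e^{-CN}$. The worst bias on that interval is therefore at least $e^{-CN}/2$.

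**Example 5.4.** *Lower-level strict complementarity is unnecessary.* Suppose that the mean problem is

$$\min_{x\in[-1,1]^2}x_1+x_2\quad\text{s.t.}\quad0\le x_1\perp x_2\ge0.$$

Its minimizer is biactive and nondegenerate. Thus (3.6) holds for every law with this mean and sub-Gaussian norm in a space satisfying Assumption 4.1.

Among the test problems of [13], the first, third and fourth are nondegenerate. The second has three active constraints in two variables, so MPEC-LICQ fails and Theorem 4.1 excludes locally uniform bias $O(N^{-2-\eta})$. The bound (2.4) applies to all four.
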